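# A Short Convergence Proof for Federated Hierarchical Ensemble Aggregation via a Tagged Client

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated Hierarchical Ensemble Aggregation via Distillation (FedHEAD) alternates local training with distillation at randomly chosen client leaders. Its convergence bound, due to Chowdhury, Liang, Tizghadam, and Albanese, rests on six lemmas about a virtual averaged model, three of them imported from the analysis of FedAvg. In this work, we derive the same bound, with the same learning rates and constants, from one elementary lemma. The proof follows a single randomly tagged client, which makes local training and distillation the same process. It also removes the heterogeneity terms from the bound and reduces its quadratic dependence on the phase lengths to a linear one. The lemma covers the extension FedHEAD+ as well. Like the original analysis, ours takes the number of distillation steps in the bound to be non-random, and we show by example that this convention cannot simply be dropped.

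## 1. Introduction

Ensemble distillation is a common remedy for data heterogeneity in federated learning (FL). Chowdhury et al. [1] brought it to hierarchical networks through FedHEAD, in which one random client per network sector distills that sector's ensemble on its own data. Their main result [1, Theorem 2] is an explicit $O(1/t)$ bound on the expected excess loss after $t$ communication rounds, for smooth and strongly convex losses.

The only proof of this bound that we know is the original one. It follows the FedAvg analysis of Li et al. [6] and tracks a virtual average of all models. This average moves along gradients evaluated at other points, so each of the two phases needs a perturbed descent lemma, a variance lemma, and a client drift lemma. The three lemmas for local training are quoted from [6], and two of those for distillation are obtained by modifying the proofs there.

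The random leaders add a further difficulty. In [1], each distillation gradient is averaged over the choice of leader as though the current model were independent of that choice. However, a leader serves for a whole round, so this independence is available only at its first step. Other related analyses, and the origins of the ideas we use, are discussed in Appendix A.

In this paper, we follow one client instead of the average. Our contributions are the following:

- We give a self-contained proof of [1, Theorem 2] for all phase lengths. A single lemma, proved from the basic one-step inequality for stochastic gradient descent (SGD), handles both phases. It needs no virtual model and no measure of heterogeneity, and it allows each leader to serve for a whole round.

- The proof gives a sharper bound at no extra cost. It also yields the FedHEAD+ bound [1, Theorem 12] without a further lemma.

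- We examine the convention of [1] that the number of distillation steps is non-random. The argument extends to random lengths when stopping is independent of the leaders. Without that independence, we show that FedHEAD need not converge.

## 2. Preliminaries

We use the notation of [1]. There are $M$ sectors with $K$ clients each. Client $(k,m)$ holds a dataset $\mathcal D_{km}$ containing a fraction $p_{km}$ of all the data, and $p_m=\sum_k p_{km}$. For a model $f(\cdot;\mathbf w)$ with $\mathbf w\in\mathbb R^d$ and a sample loss $l$, let

$$\mathcal L_{km}(\mathbf w)=\frac1{|\mathcal D_{km}|}\sum_{(\mathbf x,\mathbf y)\in\mathcal D_{km}}l(f(\mathbf x;\mathbf w),\mathbf y),\qquad \mathcal L=\sum_{k,m}p_{km}\mathcal L_{km}. \tag{1}$$

We write $\mathbf w^*$ for the minimizer of $\mathcal L$, $\mathcal L^*$ for its minimum, and $\Delta_1=\mathbb E\|\mathbf w^1-\mathbf w^*\|^2$ for the initial error. Round $t$ of FedHEAD turns $\mathbf w^t$ into $\mathbf w^{t+1}$ in two phases, governed by integers $n_l,n_s\ge1$.

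**Local training phase.** Starting from $\mathbf w^t$, every client takes $n_l$ SGD steps on $\mathcal L_{km}$ and obtains $\mathbf w^t_{km}$. The output is $\mathbf z^t=\sum_{k,m}p_{km}\mathbf w^t_{km}$.

**Sector distillation phase.** Replacing the label $\mathbf y$ in (1) by the ensemble prediction $\sum_k\frac{p_{km}}{p_m}f(\mathbf x;\mathbf w^t_{km})$ defines this round's distillation losses $\tilde{\mathcal L}_{km}$ and $\tilde{\mathcal L}$. Each sector independently draws a leader, choosing client $k$ with probability $p_{km}/p_m$. Starting from $\mathbf z^t$, the leader takes $s_t\le n_s$ SGD steps on its distillation loss and obtains $\mathbf z^t_m$. The output is $\mathbf w^{t+1}=\sum_m p_m\mathbf z_m^t$.

In [1], the leaders are drawn before local training. They affect neither $\mathbf z^t$ nor the ensembles, so drawing them afterwards is equivalent. The length $s_t$ is governed by the following rule.

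**Definition 1 (Early stopping [1])** *Before each distillation step, let $\theta$ be the $p_m$-weighted average of the leaders' models. The phase ends if $\tilde{\mathcal L}(\theta)<\tilde{\mathcal L}(\mathbf w^*)$.*

Let $\bar n_s=(s_1+\dots+s_t)/t$. In [1], $\bar n_s$ stands outside the expectation for every $t$, and the proof assigns each iteration to a fixed phase. Thus the lengths $s_t$ are treated as non-random, and we do the same. Appendix D considers random lengths.

## 3. Proposed Analysis via a Tagged Client

We first explain the argument and then state the resulting bounds for FedHEAD and FedHEAD+.

### 3.1. Description of the Tagged Client

In local training, tag client $(k,m)$ with probability $p_{km}$. In distillation, tag the leader of sector $m$ with probability $p_m$. The tagged client is then again $(k,m)$ with probability $p_m\cdot p_{km}/p_m=p_{km}$. In either phase, it runs ordinary SGD on its own loss, and the output of the phase is the mean of its final model over the tag. By Jensen's inequality, it suffices to bound its mean squared distance to $\mathbf w^*$.

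The tagged client does not minimize the global loss, so its own loss may fall below the value at $\mathbf w^*$. At the start of the phase, however, the difference is nonnegative on average over the tag. After $j$ steps of size about $\eta$, with gradients of size $G$, it can have dropped by only $O(j\eta G^2)$. This estimate is all that the usual SGD recursion needs.

### 3.2. Convergence Analysis of FedHEAD

We work under Assumptions 1–5 of [1], which define $L,\mu,\sigma,G,\delta$, and $\epsilon$ and are listed in Appendix B.1. Let $\kappa=L/\mu$ and $\gamma=\max\{n_l,n_s,8\kappa\}$. As in the proof in [1], the $\tau$-th iteration, counted across all phases, has learning rate

$$\eta_\tau=\frac{2}{\mu(\tau+\gamma-1)}.$$

The constants of [1] are

$$B_l=6L\Gamma_{\rm client}+\sigma^2\sum_{k,m}p_{km}^2+8(n_l-1)^2G^2,$$

$$B_s=6L\Gamma_{\rm sec}+6L\epsilon+(1-\delta)(\sigma^2+G^2)\sum_mp_m^2+8(1-\delta)(n_s-1)^2G^2.$$

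Here $\Gamma_{\rm client}=\mathcal L^*-\sum_{k,m}p_{km}\min\mathcal L_{km}$ and $\Gamma_{\rm sec}=\mathcal L^*-\sum_m\min\sum_kp_{km}\mathcal L_{km}$ are nonnegative. Our proof produces the constants

$$A_l=\begin{cases}(4n_l-3)G^2,&n_l\ge2,\\ \sigma^2\sum_{k,m}p_{km}^2,&n_l=1,\end{cases}\qquad A_s=\begin{cases}(4n_s-3)(1-\delta)G^2,&n_s\ge2,\\ (1-\delta)G^2\sum_mp_m^2+2L\epsilon,&n_s=1.\end{cases}$$

**Theorem 2** *Let Assumptions 1–5 hold, let $\bar n_s$ be as in Section 2, and put $T=(n_l+\bar n_s)t+\gamma$. After $t$ rounds of FedHEAD,*

$$\mathbb E[\mathcal L(\mathbf w^{t+1})]-\mathcal L^*\le\frac\kappa T\left(\frac{2\max\{A_l,A_s\}}{\mu}+\frac{\mu\gamma^2}{2T}\Delta_1\right). \tag{2}$$

*In particular,*

$$\mathbb E[\mathcal L(\mathbf w^{t+1})]-\mathcal L^*\le\frac{\kappa}{(n_l+\bar n_s)t+\gamma}\left(\frac{2B_l+2B_s}{\mu}+\frac{\mu\gamma}{2}\Delta_1\right). \tag{3}$$

**Remark 3** *Inequality (3) is [1, Theorem 2]. When $n_l,n_s\ge2$, the proof uses neither Assumption 3 nor Assumption 5. With the distillation phases omitted, it proves the FedAvg bound of [6] in the form quoted in [1, Theorem 10].*

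The complete proof is in Appendix B.2.

### 3.3. Extension to FedHEAD+

FedHEAD+ appends a third phase to each round.

**Server distillation phase.** The server continues SGD from the aggregated model on a loss $\tilde{\mathcal L}_{\rm ref}$, computed on a reference dataset against the ensemble of the leaders' models. It takes at most $n_g$ steps and stops once its model $\theta$ satisfies $\tilde{\mathcal L}_{\rm ref}(\theta)<\tilde{\mathcal L}_{\rm ref}(\mathbf w^*)$.

Let $\bar n_g$ be the average number of server steps per round, again non-random. Let $\mathcal L_{\rm ref}$ be the reference loss against the true labels, and put $\Gamma_{\rm ref}=\mathcal L_{\rm ref}(\mathbf w^*)-\min\mathcal L_{\rm ref}$. The next statement is [1, Theorem 12].

**Theorem 4** *Let Assumptions 1–5 hold, and let their conditions on $\tilde{\mathcal L}_{km}$ also hold for $\tilde{\mathcal L}_{\rm ref}$, with $\mathcal L_{\rm ref}$ in place of $\mathcal L_{km}$ in Assumption 5. Put $B_g=2L\Gamma_{\rm ref}+2L\epsilon+(1-\delta)\sigma^2$. After $t$ rounds of FedHEAD+,*

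$$\mathbb E[\mathcal L(\mathbf w^{t+1})]-\mathcal L^*\le\frac{\kappa}{(n_l+\bar n_s+\bar n_g)t+\gamma}\left(\frac{2B_l+2B_s+2B_g}{\mu}+\frac{\mu\gamma}{2}\Delta_1\right).$$

The proof is in Appendix C.

## 4. Conclusion

From the viewpoint of a randomly tagged client, both phases of FedHEAD are ordinary SGD, and aggregation cannot increase the mean squared error. This reduces the convergence bounds for FedHEAD and FedHEAD+ to one lemma and sharpens their constants. It also isolates the role of early stopping in sector distillation. Only the test before the first step is needed, while the later tests can introduce a bias by reacting to the choice of leader.

## References

[1] S. Chowdhury, B. Liang, A. Tizghadam, and I. Albanese. Communication-efficient loss minimization over heterogeneous data with federated hierarchical ensemble aggregation via distillation. In *NeurIPS Workshops*, 2024.

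[2] K. Hishinuma and H. Iiduka. Parallel subgradient method for nonsmooth convex optimization with a simple constraint. *Linear and Nonlinear Analysis*, 1(1), 2015.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *Proc. ICML*, 2020.

[4] A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. In *Proc. AISTATS*, 2020.

[5] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. *ArXiv preprint*, arXiv:1212.2002, 2012.

[6] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. In *Proc. ICLR*, 2020.

[7] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. *ArXiv preprint*, arXiv:2412.01389, 2024.

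[8] R. McDonald, K. Hall, and G. Mann. Distributed training strategies for the structured perceptron. In *Proc. NAACL-HLT*, 2010.

[9] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

[10] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. In *Proc. ICML*, 2018.

[11] S. U. Stich. Local SGD converges fast and communicates little. In *Proc. ICLR*, 2019.

[12] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. *ArXiv preprint*, arXiv:2610.35663, 2026.

[13] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *Proc. NeurIPS*, 2020.

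[14] Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under the ABC variance condition. *ArXiv preprint*, arXiv:2611.14239, 2026.

# Supplementary Material

## Appendix A. Related Works

**Analysis of FL through the averaged model.** The closest works are [1] and [6]. Their virtual average also underlies the local SGD analyses in [4, 11]. The analyses in [3, 14] allow client sampling and instead treat a round as one inexact gradient step, with separate estimates for sampling error and client drift. Apart from [1], none of these works considers a second loss that changes from round to round.

**Analysis through individual workers.** Bounding each worker's model and then applying convexity at aggregation is an established idea. It appears for the distributed perceptron in [8], for parallel subgradient methods in [2], and in recent FL analyses [7, 12]. Comparing a component loss at an inner iterate with its value at the start of the cycle comes from the incremental subgradient analysis of Nedić and Bertsekas [9]. Our telescoping weights follow [5], and our treatment of one-step phases is the standard smooth SGD estimate, as in [10]. Our contribution is to combine these devices through the tag, which treats both phases of FedHEAD at once and stays within the constants of [1]. No result of these works is assumed in our proofs.

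**Bias from unequal local work.** The authors of [13] showed that FedAvg can optimize the wrong objective when clients take different numbers of steps. The example in Appendix D produces this effect through Definition 1.

## Appendix B. Proof of Theorem 2

### B.1. Assumptions on $\mathcal L_{km}(\cdot)$ and $\tilde{\mathcal L}_{km}(\cdot)$

Stochastic gradients are unbiased and use fresh samples $\xi$, independent across clients. The following conditions hold for every client in every round, with a fixed $\delta\in[0,1]$.

**Assumption 1 (Smoothness)** *For $h\in\{\mathcal L_{km},\tilde{\mathcal L}_{km}\}$ and all $\mathbf u,\mathbf v$, we have $h(\mathbf u)\le h(\mathbf v)+\langle\nabla h(\mathbf v),\mathbf u-\mathbf v\rangle+\frac L2\|\mathbf u-\mathbf v\|^2$.*

**Assumption 2 (Strong convexity)** *The reverse inequality holds with $\mu>0$ in place of $L$.*

**Assumption 3 (Bounded variance)** *The variances of $\nabla\mathcal L_{km}(\mathbf w,\xi)$ and $\nabla\tilde{\mathcal L}_{km}(\mathbf w,\xi)$ are at most $\sigma^2$ and $(1-\delta)\sigma^2$, respectively.*

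**Assumption 4 (Bounded second moment)** *$\mathbb E\|\nabla\mathcal L_{km}(\mathbf w,\xi)\|^2\le G^2$ and $\mathbb E\|\nabla\tilde{\mathcal L}_{km}(\mathbf w,\xi)\|^2\le(1-\delta)G^2$.*

**Assumption 5 ($\epsilon$-noisy distillation)** *$|\tilde{\mathcal L}_{km}-\mathcal L_{km}|\le\epsilon/2$ everywhere.*

In [1], Assumptions 3 and 4 are imposed at all $\mathbf w$. We need them only at models that the algorithm can reach. The weaker requirement matters, because a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$ [10].

### B.2. Proof of Theorem 2

We call $\tau+\gamma-1$ the *clock* of iteration $\tau$, and put $W(c)=(c-1)(c-2)$. The two phases differ only in the following data.

| Phase | $n$ | $F$ | $H^2$ | $V$ | $e$ |
|---|---|---|---|---|---|
| Local training | $n_l$ | $\mathcal L$ | $G^2$ | $\sigma^2\sum_{k,m}p_{km}^2$ | $0$ |
| Sector distillation | $n_s$ | $\tilde{\mathcal L}$ | $(1-\delta)G^2$ | $(1-\delta)G^2\sum_mp_m^2$ | $\epsilon$ |

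Let $A=(4n-3)H^2$ if $n\ge2$, and $A=V+2Le$ if $n=1$. Thus $A$ equals $A_l$ or $A_s$.

**Lemma 5** *Suppose a phase starts from $\mathbf u_0$ at clock $c\ge\gamma$, takes $s\le n$ steps, and outputs $\mathbf u^+$. Conditionally on the history before the phase,*

$$W(c+s)\,\mathbb E\|\mathbf u^+-\mathbf w^*\|^2\le W(c)\|\mathbf u_0-\mathbf w^*\|^2+\frac{4sA}{\mu^2}. \tag{4}$$

**Proof** The conditioning fixes $\mathbf u_0$ and the losses of the phase, but not its leaders. The case $s=0$ is trivial. For $s\ge1$, we have

$$F(\mathbf u_0)\ge F(\mathbf w^*), \tag{5}$$

by optimality of $\mathbf w^*$ in local training and by Definition 1 in distillation.

The learning rates of the phase are $a_j=\frac2{\mu(c+j)}$ for $0\le j<s$. Consider any SGD run $\mathbf u_{j+1}=\mathbf u_j-a_j\mathbf g_j$ on a possibly random $\mu$-strongly convex function $h$, where $\mathbf g_j$ has mean $\nabla h(\mathbf u_j)$ given $h$ and the earlier steps. Put $D_j=\mathbb E\|\mathbf u_j-\mathbf w^*\|^2$. Expanding the square and using $\langle\nabla h(\mathbf u),\mathbf u-\mathbf w^*\rangle\ge h(\mathbf u)-h(\mathbf w^*)+\frac\mu2\|\mathbf u-\mathbf w^*\|^2$ gives

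$$D_{j+1}\le(1-\mu a_j)D_j+R_j,\qquad R_j=a_j^2\,\mathbb E\|\mathbf g_j\|^2-2a_j\,\mathbb E[h(\mathbf u_j)-h(\mathbf w^*)]. \tag{6}$$

We have $W(c+j+1)(1-\mu a_j)=W(c+j)$ and $W(c+j+1)a_j^2\le4/\mu^2$. Hence (6), multiplied by $W(c+j+1)$, telescopes to (4) once we find a run with

$$\mathbb E\|\mathbf u^+-\mathbf w^*\|^2\le D_s\qquad\text{and}\qquad R_j\le a_j^2A\quad(0\le j<s).$$

*Case $n\ge2$.* Draw the tag of Section 3.1 independently of the algorithm, and take the tagged client's loss $h$ and its run. The output $\mathbf u^+$ is the mean of $\mathbf u_s$ over the tag, so Jensen's inequality gives the first requirement. The tagged client is $(k,m)$ with probability $p_{km}$, so $\mathbb E[h(\mathbf u_0)-h(\mathbf w^*)]=F(\mathbf u_0)-F(\mathbf w^*)\ge0$. Therefore,

$$\mathbb E[h(\mathbf w^*)-h(\mathbf u_j)]\le\mathbb E[h(\mathbf u_0)-h(\mathbf u_j)]\overset{(a)}\le\sum_{i<j}a_i\,\mathbb E\langle\nabla h(\mathbf u_0),\mathbf g_i\rangle\overset{(b)}\le2ja_jH^2. \tag{7}$$

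Here (a) is convexity of $h$. For (b), Assumption 4 gives $\|\nabla h(\mathbf u_0)\|\le H$ and $\mathbb E\|\mathbf g_i\|\le H$, while $j<n\le c$ gives $a_i\le2a_j$. Thus $R_j\le(4j+1)a_j^2H^2\le a_j^2A$.

*Case $n=1$.* The phase is itself one SGD step on $h=F$, with $\mathbf u_1=\mathbf u^+$ and $\mathbf g_0$ the aggregated gradient. This is a weighted sum of independent gradients, one per client or one per sector, with mean $\nabla F(\mathbf u_0)$. Its variance is at most $V$, by Assumption 3 for clients and by Assumption 4 for sectors.

Also $F(\mathbf w^*)\le\min F+e$. This is trivial in local training, and in distillation it follows from $\tilde{\mathcal L}(\mathbf w^*)\le\mathcal L^*+\epsilon/2\le\min\tilde{\mathcal L}+\epsilon$. Smoothness, applied at $\mathbf u_0-\nabla F(\mathbf u_0)/L$, gives $\|\nabla F(\mathbf u_0)\|^2\le2L(F(\mathbf u_0)-\min F)$. Hence

$$R_0\le a_0^2(V+2Le)-2a_0(1-La_0)\big(F(\mathbf u_0)-F(\mathbf w^*)\big)\le a_0^2A,$$

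by (5) and $La_0\le2\kappa/\gamma<1$. ■

**Overall bound.** During $t$ rounds, the clock advances from $\gamma$ to $T$. Taking expectations in (4) and summing over the phases, we obtain

$$W(T)\,\mathbb E\|\mathbf w^{t+1}-\mathbf w^*\|^2\le W(\gamma)\Delta_1+\frac{4(T-\gamma)}{\mu^2}\max\{A_l,A_s\}. \tag{8}$$

Since $\gamma\ge3$, we have $W(T)\ge T(T-\gamma)$. Since $W(c)/c^2$ increases for $c\ge2$, we have $W(\gamma)/W(T)\le\gamma^2/T^2$. Dividing (8) by $W(T)$ and using $\mathcal L(\mathbf w)-\mathcal L^*\le\frac L2\|\mathbf w-\mathbf w^*\|^2$ proves (2).

Finally, $A_l\le B_l$ and $A_s\le B_s$. This is immediate for $n=1$, and follows from $4n-3\le8(n-1)^2$ for $n\ge2$. Together with $\gamma\le T$, this proves (3). ■

## Appendix C. Proof of Theorem 4

Regard each server step as a phase with $n=1$, $F=\tilde{\mathcal L}_{\rm ref}$, $V=(1-\delta)\sigma^2$, and $e=\Gamma_{\rm ref}+\epsilon$. The server's stopping rule gives (5), and Assumption 5 gives $F(\mathbf w^*)\le\min F+e$. The second case of Lemma 5 therefore applies with $A=B_g$. Summing over the phases yields (2) with $T=(n_l+\bar n_s+\bar n_g)t+\gamma$ and with the constant $\max\{A_l,A_s,B_g\}\le B_l+B_s+B_g$. ■

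## Appendix D. Impact of Random Distillation Lengths

This appendix is not needed for Theorems 2 and 4. It concerns what remains true when the lengths $s_t$, and hence $T$, are random.

### D.1. Stopping Independent of the Leaders

**Proposition 6** *Let Assumptions 1–5 hold, and skip distillation exactly when $\tilde{\mathcal L}(\mathbf z^t)<\tilde{\mathcal L}(\mathbf w^*)$. Suppose that each later decision to take a step is made before that step's samples are drawn. Suppose also that, given the history before the phase, the decision is independent of the leaders who would take the step. Then*

$$\mathbb E\big[W(T)\|\mathbf w^{t+1}-\mathbf w^*\|^2\big]\le W(\gamma)\Delta_1+\frac{4\,\mathbb E[T-\gamma]}{\mu^2}\max\{A_l,A_s\}.$$

This extends (8) and gives an $O(1/t)$ rate, because $n_lt\le T-\gamma\le(n_l+n_s)t$. It applies if the test of Definition 1 is made only at the start of each phase. It also applies to Definition 1 in full if $n_s=1$, if $K=1$, or if the leaders are redrawn at every step.

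**Proof** Only distillation with $n_s\ge2$ needs attention, since otherwise the length is known at the start of the phase. Let $I_j$ indicate that step $j$ is taken, and let $h_j$ be the loss of the tagged sector's leader at that step. Insert $I_j$ inside the expectations in (6) and (7), with $h_j$ in place of $h$. The weighted distances still telescope, now to $\mathbb E[W(c+s)\|\mathbf u_s-\mathbf w^*\|^2]$. By independence,

$$\mathbb E\big[I_j(h_j(\mathbf u_0)-h_j(\mathbf w^*))\big]=\mathbb E[I_j]\,\big(F(\mathbf u_0)-F(\mathbf w^*)\big)\ge0.$$

The weighted remainders therefore sum to at most

$$\frac4{\mu^2}\Big(H^2\,\mathbb E[s]+4H\,\mathbb E\sum_{i<j<s}\|\mathbf g_i\|\Big)\le\frac{4A_s}{\mu^2}\,\mathbb E[s].$$

The last inequality holds because each $i<s$ occurs at most $n_s-1$ times and $\mathbb E[I_i\|\mathbf g_i\|]\le H\,\mathbb E[I_i]$. Apply Jensen's inequality over the tag and sum over the phases. ■

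### D.2. Stopping Dependent on the Leaders

If Assumption 4 is imposed on all of $\mathbb R^d$, no instance satisfies the hypotheses. Under the reading in Appendix B.1, the next example shows that some restriction on the lengths is necessary.

**Proposition 7** *There is an instance satisfying Assumptions 1–5 on which FedHEAD, with Definition 1 applied along each sample path, has $\mathbb E[\mathcal L(\mathbf w^t)]-\mathcal L^*\ge2/225$ for all $t$. For large $t$, inequality (3) then fails for every value of $\bar n_s\in[0,n_s]$.*

**Proof** Take $d=M=1$, $K=2$, $n_l=1$, $n_s=2$, and $w^1=1$. Let $\phi$ be the odd function with $\phi(w)=w$ on $[0,2]$ and $\phi(w)=2+2\sin\frac{w-2}2$ for $w\ge2$. Then $|\phi|\le4$ and $|\phi''|\le\frac12$. Client $b\in\{-1,1\}$ holds one sample, with input $b$ and label $(b,0)$. Set

$$f(b;w)=(b,w),\qquad l\big((b,w),(b',y)\big)=\tfrac12w^2-bw-\tfrac12y\,\phi(w).$$

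Then $\mathcal L_b(w)=\frac12w^2-bw$, $\mathcal L(w)=\frac12w^2$, and $w^*=0$. If local training outputs $z$, the ensemble predicts $(b,z)$, so $\tilde{\mathcal L}_b=\mathcal L_b-\frac12z\phi$.

Choose $\mu=\frac12$ and $L=\frac32$, so that $\gamma=24$ and every learning rate is at most $\frac16$. Within $[-2,2]$, each step moves a model part of the way to $b$ or to $b+z/2$. Hence all models stay in $[-2,2]$, and the assumptions hold with $G=4$, $\epsilon=8$, and $\sigma=\delta=0$.

Consider a round that starts from $w$ at clock $c$ and outputs $w^+$. By symmetry, assume $w\ge0$. With $a_j=4/(c+j)$, local training gives $z=(1-a_0)w$. On $[-2,2]$ we have $\tilde{\mathcal L}(u)-\tilde{\mathcal L}(0)=\frac12u(u-z)$, so distillation stops exactly when $0<u<z$. Its first step is therefore always taken, and leads to $u_1=z+a_1(b-z/2)$, where $b$ is the leader.

- If $b=1$, then $u_1\ge z$. A second step is taken, and $w^+=u_1+a_2(1-a_1)(1-z/2)$.
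- If $b=-1$, then $u_1<z$. Either $u_1>0$ and the phase stops, or $u_1\le0$. In both cases $|w^+|\ge u_1$.

Averaging over $b$ and using $a_2(1-a_1)\ge\frac{12}{13}\cdot\frac56\,a_0\ge\frac23a_0$, we obtain

$$\mathbb E_b|w^+|\ge\Big(1-\frac{a_1}2\Big)z+\frac{a_0}3\Big(1-\frac z2\Big)\ge\Big(1-\frac53a_0\Big)|w|+\frac{a_0}3.$$

Every round has two or three steps. In round $t$, it follows that $\alpha_t\le a_0\le\frac32\alpha_t$, where $\alpha_t=4/(21+3t)\le\frac16$. Therefore,

$$\mathbb E|w^{t+1}|\ge\Big(1-\frac52\alpha_t\Big)\mathbb E|w^t|+\frac{\alpha_t}3.$$

By induction, $\mathbb E|w^t|\ge2/15$ for all $t$. Hence $\mathbb E[\mathcal L(w^t)]-\mathcal L^*\ge\frac12(2/15)^2=2/225$. ■
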